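# Optimal Minimax Rates against Alternatives with Jumps and Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal minimax rate of specification testing when the departure from the model is piecewise smooth, with jumps or kinks along unknown hypersurfaces. The setting is instrumental variable regression with $l\ge2$ instruments and an unknown error variance structure. For pieces of smoothness $s$ and a fixed, sufficiently large number of jump boundaries of smoothness $\tau\ge1$, the rate is
$$\max\Big\{n^{-2s/(4s+l)},\ \min\big(n^{-1/(l+2)},\ n^{-\tau/(2\tau+2l-2)}\big)\Big\}.$$
The upper and lower bounds match up to constants, except for a logarithmic gap at $\tau=2(l-1)/l$. Detecting a misspecification can therefore be as hard as estimating it. Kinks leave the smooth rate unchanged when $l\le4$ and slow it when $l\ge5$ and $s>3/2$. When pieces and boundaries are smooth enough, kernel, series, and nearest neighbor tests miss the optimal rate by a power of $n$.

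**Keywords:** optimal minimax rate; specification test; piecewise smooth alternative; instrumental variable regression

**JEL Classification:** C12; C14

## 1 Introduction

How small a misspecification can be detected uniformly when the true regression function may jump or kink? For smooth alternatives, the minimax approach gives a well-known answer (Ingster, 1993; Guerre & Lavergne, 2002; Horowitz & Spokoiny, 2001). Hitomi, Iwasawa, and Nishiyama (2020), hereafter HIN, raise the question for non-smooth alternatives.

The examples that motivate HIN, such as kinked demand curves and Engel curves under hierarchical preferences, are piecewise smooth. So is the departure in their simulations, which is a positive slab next to a negative one in up to ten dimensions. Their rate $n^{-1/4}$, however, is obtained for functions whose increments are $o(|z-z'|^{l/4})$. That class contains no jump in any dimension $l$, and no kink once $l\ge4$.

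We find the optimal rate for the piecewise smooth class itself. The result has four consequences.

1. The rate depends on the dimension and can be faster or slower than $n^{-1/4}$.
2. Smoothness of jump boundaries has no effect on the rate until it reaches $2(l-1)/l$. Above this threshold, testing can be as hard as estimation.
3. Kinks cost nothing in up to four dimensions, but they can slow the rate in five or more.
4. Above the threshold, the usual quadratic statistics are not rate optimal unless the pieces themselves are rough. This includes the statistic of HIN.

Estimation of piecewise smooth functions is well understood. With jumps, the rate is $\max\{n^{-s/(2s+l)},n^{-\tau/(2\tau+2l-2)}\}$ (Korostelev & Tsybakov, 1993; Imaizumi & Fukumizu, 2019). On the testing side, Lepski and Spokoiny (1999) treat spatially inhomogeneous alternatives in one dimension, where boundaries have no geometry.

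The closest work concerns the detection of curves. Arias-Castro, Donoho, and Huo (2006) give the detection threshold for a curve in a planar point cloud. Arias-Castro, Candès, and Durand (2011, Proposition 3) obtain it, up to a logarithmic factor, for a positive band around a curve. Our boundary exponent for jumps agrees with theirs when $l=2$. The latter authors state that they do not know how to extend their lower bound to surfaces. Arias-Castro, Efros, and Levi (2010) develop scan procedures for surfaces.

Our main technical contribution is a sharp lower bound for sign-changing bands around hypersurfaces of any dimension. The use of a multiscale prior comes from work on unpredictable paths (Benjamini, Pemantle, & Peres, 1998; Häggström & Mossel, 1998; Arias-Castro, Candès, Helgason, & Zeitouni, 2008). Random hypersurfaces typically cross in large sets, so we choose the profile of the band to make crossings cancel. Only near-tangencies remain, and these are controlled by a recursion on a tree.

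Sections 2 and 3 give the framework and assumptions. Section 4 establishes the rate, Section 5 treats existing tests, and Section 6 works out the twice differentiable case. Section 7 lists what remains open. Propositions are proved in the Appendix and lemmas in the Supplemental Material.

## 2 Framework

We observe a random sample $\{Y_i,X_i,Z_i\}_{i=1}^n$ with instruments $Z_i\in[0,1]^l$, $l\ge2$. The regressors may be endogenous. For a known function $g$ and a compact set $\Theta\subset\mathbb R^{l_\theta}$, put
$$u_i(\theta)=Y_i-g(X_i,\theta),\qquad \delta_\theta(z)=E[u_i(\theta)\mid Z_i=z].$$
All distributions considered satisfy the following two assumptions, with fixed constants.

**Assumption 1.** *$E[u_i(\theta)^2\mid Z_i]\le M$ almost surely, for every $\theta\in\Theta$.*

**Assumption 2.** *$Z_i$ has a density $f$ with $0<\underline f\le f\le\bar f$ on $[0,1]^l$.*

Neither $f$ nor the error variance is assumed to be known or smooth. We write $q=l-1$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ with Lebesgue measure.

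Let $\mathcal H^s_k(L)$ be the Hölder ball on $[0,1]^k$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by $L$. The derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

Fix $s>0$, $\tau\ge1$, $L\ge1$, and an integer $K$. A function $\delta$ is *piecewise smooth* if there are axes $i_1,\dots,i_K$, boundaries $\phi_1,\dots,\phi_K\in\mathcal H^\tau_q(L)$, and functions $F_\sigma\in\mathcal H^s_l(L)$, indexed by $\sigma\in\{-1,1\}^K$, such that
$$\delta=F_\sigma\quad\text{on}\quad A_\sigma=\Big\{z:\min_k\sigma_k\big(z_{i_k}-\phi_k(z_{-i_k})\big)>0\Big\}.$$
The boundaries may cross or touch. We consider two classes, both denoted by $\mathcal M$ and distinguished by an index $r$.

- **Jumps ($r=0$).** All piecewise smooth functions.
- **Kinks ($r=1$).** Piecewise smooth functions that are $L$-Lipschitz on the whole cube, with $\tau=s>1$.

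The choice $\tau=s$ for kinks is the smoothness that the implicit function theorem gives where two pieces meet with different gradients.

The null hypothesis is a set $\mathcal P_0$ of distributions under each of which $\delta_{\theta_0}=0$ for some $\theta_0\in\Theta$. The alternative is
$$H_1(\rho)=\Big\{P:\ \delta_\theta\in\mathcal M\text{ for all }\theta\in\Theta,\quad \inf_{\theta\in\Theta}E[\delta_\theta(Z)^2]\ge\rho^2\Big\}.$$
As in HIN, the restriction concerns conditional means given the instruments. If $E(Y\mid Z=\cdot)$ and every $E[g(X,\theta)\mid Z=\cdot]$ belong to $\mathcal M$, then so does $\delta_\theta$ after $K$ and $L$ are doubled.

A rate is *optimal* if any prescribed error probabilities can be attained at a constant multiple of it, while no test has non-trivial uniform power at a faster rate.

## 3 Assumptions

The upper bound needs an estimator that behaves well under the null.

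**Assumption 3.** *There is an estimator $\hat\theta\in\Theta$ with $\sqrt n\,\|\delta_{\hat\theta}\|=O_p(1)$ uniformly over $\mathcal P_0$.*

A $\sqrt n$-consistent estimator has this property when $\theta\mapsto\delta_\theta$ is Lipschitz, provided both hold uniformly. Nothing is required of $\hat\theta$ under the alternative.

The lower bound needs one regular null distribution to perturb.

**Assumption 4.** *$\mathcal P_0$ contains a distribution $P_0$, with parameter $\theta_0$, under which:*

*(i) $Z$ is uniform, and $e=Y-E(Y\mid X,Z)$ is $N(0,1)$ and independent of $(X,Z)$;*

*(ii) Assumption 1 holds with $M/2$ in place of $M$;*

*(iii) the functions $\delta_\theta$, written $\delta^0_\theta$, lie in $\mathcal H^s_l(L/(2l))$, and $\theta\mapsto\delta^0_\theta$ is Lipschitz into $L^2$.*

## 4 Optimal Minimax Rate

Define
$$\gamma=\min\Big\{\frac l2,\ \frac{l-1}{\tau}\Big\},\qquad \Gamma=\max\Big\{\frac{l}{4s},\ \frac{\gamma}{2r+1}\Big\},\qquad \tilde\rho_n=n^{-1/(2+2\Gamma)}. \tag{1}$$
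Let $p$ be the smallest odd integer greater than $r+(l+2)/4$. The lower bound uses $p+1$ boundaries. For jumps with $l\le9$, this number is four.

**Proposition 1** (*Lower Bound*). *Suppose Assumption 4 holds and $K\ge p+1$. Let $\rho_n=o(\tilde\rho_n)$. If $\tau=2(l-1)/l$, require instead $\rho_n=o(\tilde\rho_n/(\log n)^{2l})$. Then every test with $P_0(\text{reject})\le\alpha+o(1)$ satisfies*
$$\sup_{P\in H_1(\rho_n)}P(\text{accept})\ge1-\alpha+o(1).$$

A rough count explains the threshold. A band of thickness $\epsilon$ around a boundary consists of about $\epsilon^{-q/\tau}$ flat patches. About $\epsilon^{-l}$ patches can be told apart by position and slope. Two independent bands thus share about $\epsilon^{l-2q/\tau}$ patches, and this number is small exactly when $\tau>2q/l$.

We now construct a test. It uses a finite list of finite-dimensional subspaces $S\subset L^2$, with dimensions $N_S$ and weights $W_S\ge1$ satisfying $\sum_Se^{-W_S}\le1$. Write $\rho=\tilde\rho_n$. Let $\mathcal Q(w)$ be the space of functions that are polynomials of degree less than $s$ on each cube of the regular grid of mesh $w$.

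If $\tau\le2q/l$, the list consists of the single space $\mathcal Q(w)$ with $1/w=\lceil\rho^{-1/\min(s,\,r+1/2)}\rceil$ and weight 1.

If $\tau>2q/l$, let $\epsilon_j=L2^{-j}$, and let $J$ be the first index with $\epsilon_J^{2r+1}\le\rho^2$. For $0\le j\le J$, put
$$c_j=\tfrac18\big(1+\min(j,J-j)\big)^{-2},\qquad\text{so that}\quad\sum_jc_j\le\tfrac12, \tag{2}$$
and set $1/w_j=\lceil(\epsilon_j/(c_j\rho^2))^{1/(2s)}\rceil$. Let $\mathcal N_j\subset\mathcal H^\tau_q(L)$ be a smallest $\epsilon_j$-net of that ball in the supremum norm. For each $j$ and each choice of axes, signs, and $\tilde\phi_1,\dots,\tilde\phi_K\in\mathcal N_j$, form the layer
$$\mathcal E=\Big\{z:\ 2\epsilon_j\le\min_k\sigma_k\big(z_{i_k}-\tilde\phi_k(z_{-i_k})\big)\le7\epsilon_j\Big\}. \tag{3}$$
Add $S=\{\psi1_{\mathcal E}:\psi\in\mathcal Q(w_j)\}$ to the list, with weight $W_S=K\log(2l|\mathcal N_j|)+j+1$. Near a boundary, the list thus locates the boundary precisely and fits the function coarsely. Far from the boundaries it does the reverse.

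Take three disjoint subsamples of size $n_1=\lfloor n/3\rfloor$, and fix a constant $W_0>0$.

1. Compute $\hat\theta$ from the first subsample, and put $\hat u_i=u_i(\hat\theta)$.
2. For each $S$, with orthonormal basis $(\psi_k)$, compute $\hat\mu_S=\sum_k\{n_1^{-1}\sum_i\hat u_i\psi_k(Z_i)\}\psi_k$ from the second subsample. Set $\hat\psi_S=\hat\mu_S/\|\hat\mu_S\|$, with $0/0=0$.
3. From the third subsample take $B_S=\lceil8(W_S+W_0)\rceil$ disjoint blocks of size $\lfloor n_1/B_S\rfloor$, skipping $S$ if $B_S>n_1$. Let $T_S$ be a median of the block means of $\hat u_i\hat\psi_S(Z_i)$.
4. Reject if $T_S>2d_S$ for some $S$, where $d_S=(8M\bar fB_S/n_1)^{1/2}$.

These steps combine three known devices: testing over a list of subspaces (Baraud, Huet, & Laurent, 2003), learning a direction on a separate subsample (Janková, Shah, Bühlmann, & Samworth, 2020), and the median of means (see Lugosi & Mendelson, 2019).

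**Proposition 2.** *Suppose Assumptions 1–3 hold, and let $\alpha\in(0,1)$. If $W_0$ is large enough, then $\sup_{P\in\mathcal P_0}P(\text{reject})\le\alpha$ for all large $n$.*

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. Let $\beta\in(0,1)$ and $W_0\ge\log(2/\beta)$. For every $K$ there is a constant $\kappa$ such that, for all large $n$,*
$$\sup_{P\in H_1(\kappa\tilde\rho_n)}P(\text{accept})\le\beta.$$

Propositions 1–3 give the main result.

**Theorem 1.** *Under Assumptions 1–4 and $K\ge p+1$, the optimal minimax rate against jumps ($r=0$) or kinks ($r=1$) is $\tilde\rho_n$ in (1). At $\tau=2(l-1)/l$, this holds up to a power of $\log n$.*

Comparing the two terms of $\Gamma$ shows when the rate is slower than the smooth rate $n^{-2s/(4s+l)}$. For jumps, this happens exactly when $s>1/2$ and $\tau<4s(l-1)/l$. For kinks, it happens exactly when $s>3/2$ and $l\ge5$.

## 5 Comparison with Existing Tests

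Kernel tests such as that of Zheng (1996), and series tests with a fixed basis, are built on the first statistic below. The test of HIN is built on the second:
$$T_n=\frac1n\sum_{i\ne j}k_n(Z_i,Z_j)u_iu_j\qquad\text{or}\qquad T_n=\frac1{\sqrt n}\sum_iu_iu_{i^*}. \tag{4}$$
Here $k_n$ is any nonrandom symmetric kernel, scaled so that $\iint k_n^2=1$, and $Z_{i^*}$ is the nearest neighbor of $Z_i$. We take $u_i=u_i(\theta_0)$, as for a simple null hypothesis.

**Proposition 4.** *Suppose Assumption 4 holds and $K\ge p+1$. Let $\bar\rho_n=n^{-(2r+1)/(4r+2+l)}$ and $\rho_n=o(\bar\rho_n)$. For either statistic in (4) there are $P_n\in H_1(\rho_n)$, for large $n$, such that the Wasserstein-1 distance between the laws of $T_n$ under $P_n$ and $P_0$ tends to zero.*

If $T_n$ has a continuous limit law under $P_0$, the power of the resulting test against $P_n$ therefore tends to its size. No choice of kernel, bandwidth, or basis avoids this. The ratio $\bar\rho_n/\tilde\rho_n$ is a positive power of $n$ whenever $\tau>2(l-1)/l$ and $s>r+1/2$.

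Guerre and Lavergne (2002) observe that a known error variance makes the rate $n^{-1/4}$ attainable. Against piecewise smooth alternatives, this is the only gain, even when the errors are known to be standard normal.

**Proposition 5.** *In Theorem 1, restrict both hypotheses to distributions with $X=Z$ and with $Y-E(Y\mid Z)$ standard normal and independent of $Z$. The optimal rate is then $\min(\tilde\rho_n,n^{-1/4})$. For $\tau\in\{2(l-1)/l,\ l-1\}$, this holds up to a power of $\log n$.*

## 6 Application

Consider a demand or Engel curve whose regime depends on an unknown function of several continuous characteristics. The leading case is $s=\tau=2$, for which Table 1 gives the rates.

**Table 1.** Exponent $a$ in the rate $n^{-a}$ when $s=\tau=2$.

| | $l=2$ | $l=3$ | $l=4$ | $l=5$ | $l=10$ |
|---|---|---|---|---|---|
| Smooth alternatives, optimal | 2/5 | 4/11 | 1/3 | 4/13 | 2/9 |
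| Kinks, optimal | 2/5 | 4/11 | 1/3 | 3/10 | 1/5 |
| Kinks, statistics (4) at best | 3/8 | 1/3 | 3/10 | 3/11 | 3/16 |
| Jumps, optimal | 1/3 | 1/4 | 1/5 | 1/6 | 1/11 |
| Jumps, statistics (4) at best | 1/4 | 1/5 | 1/6 | 1/7 | 1/12 |

With jumps, the optimal rate is $n^{-1/(l+1)}$ for every $l\ge2$. This is also the rate of estimation, so the usual advantage of testing over estimation disappears.

## 7 Conclusion

The difficulty of testing against piecewise smooth alternatives is governed by (1). Its two boundary regimes correspond to whether or not two independent random boundaries are likely to be nearly tangent somewhere.

We have not determined the logarithmic factors at the critical values of $\tau$, or the rate when $K\le p$. Our test uses the constants of the model and, for smooth boundaries, searches an exponentially long list. An adaptive and computationally efficient version remains to be found.

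## APPENDIX: Proofs

The constants $c$ and $C$, and those implicit in $\asymp$, depend only on quantities that are held fixed. They do not depend on $n$, $j$, $J$, or the particular alternative.

### A-1 Proof of Proposition 1

The alternatives are nested, so we may assume $\rho_n\ge n^{-1/2}$.

**Step 1: Perturbed distributions.** For $|\delta|\le1/2$, define $P_\delta$ by
$$dP_\delta/dP_0=1+\sqrt{\pi/2}\;\delta(Z)\operatorname{sign}(e).$$
The law of $(X,Z)$ is unchanged. Since $E|e|=\sqrt{2/\pi}$, we have $\delta_\theta=\delta^0_\theta+\delta$ under $P_\delta$. The density ratio is at most 2, so Assumption 1 holds.

Given a prior on $\delta$, let $\mathcal L$ be the likelihood ratio of the mixture for $n$ observations. If $\delta$ and $\delta'$ are independent draws from the prior, Jensen's inequality gives
$$E_0\mathcal L^2=E\big(1+\tfrac\pi2\langle\delta,\delta'\rangle\big)^n\le\big[E\exp(2n\langle\delta,\delta'\rangle)\big]^{\pi/4}.$$
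The total variation distance between the mixture and the null is at most $(E_0\mathcal L^2-1)^{1/2}$. It therefore suffices to find a prior under which $P_\delta\in H_1(\rho_n)$ with probability tending to one, and
$$E\exp(2n\langle\delta,\delta'\rangle)\le1+o(1). \tag{A.1}$$

Below, $\eta>0$ is a small constant and the $\xi_Q$ are independent uniform signs. The function $b$ is smooth and nonzero, takes values in $[0,1]$, and is supported in the open unit cube centered at the origin, in the appropriate dimension.

**Step 2: The smooth prior.** On a grid of mesh $w$ in $[0,1]^l$, with cube centers $z_Q$, let
$$\delta(z)=\eta w^s\sum_Q\xi_Q\,b((z-z_Q)/w).$$
Take the finest grid for which $\|\delta\|\ge2\rho_n$, so that $w^s\asymp\rho_n$. As in Ingster (1993), the inequality $\cosh y\le e^{y^2/2}$ bounds the left side of (A.1) by $\exp(Cn^2w^{4s+l})$. This proves (A.1) when $\Gamma=l/(4s)$.

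**Step 3: The band prior.** Write $z=(x,t)$ with $x\in[0,1]^q$. Given an integer $J$, take $c_j$ as in (2).

We build a tree of cubes with generations $0,\dots,J$ and root $[0,1]^q$. A cube $Q$ of generation $j$ has center $x_Q$ and side $\lambda_j$. Its *core* is the concentric cube of side $(1-c_j)\lambda_j$. For $j<J$, its children are the $2^q$ equal subcubes of its core. By (2), $2^{-j-1}\le\lambda_j\le2^{-j}$, and the cores of the leaves have side $w\asymp2^{-J}$.

Let $\chi_Q$ be a smooth cutoff that equals one on the core of $Q$ and is supported in the interior of $Q$. Choose it with $k$th derivatives bounded by $C_k(c_j\lambda_j)^{-k}$. Draw independent vectors $(U_{Q,0},U_Q)$, uniform on $[-1,1]^l$, and set
$$\Lambda_Q(x)=a_j\Big(U_{Q,0}+U_Q\cdot\frac{x-x_Q}{\lambda_j}\Big),\qquad a_j=\eta c_j(c_j\lambda_j)^\tau.$$
With $\epsilon=\eta w^\tau$, define a central surface, a signed thickness, and $p+1$ boundaries:
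$$\phi=\frac12+\sum_Q\chi_Q\Lambda_Q,\qquad h(x)=\epsilon\sum_{Q\text{ leaf}}\xi_Q\,b\Big(\frac{x-x_Q}w\Big),\qquad\phi_k=\phi+(2k-p)h.$$
With the convention $y_+^0=1(y>0)$, the perturbation is
$$\delta(x,t)=\eta\sum_{k=0}^p(-1)^k\binom pk\big(t-\phi_k(x)\big)_+^r. \tag{A.2}$$

This is a $p$th difference and $p>r$. Hence $\delta$ vanishes where $h(x)=0$ or $|t-\phi(x)|>p\epsilon$. For small $\eta$, the band lies inside the unit cube. Since $p$ is odd, $\delta$ changes sign with $h$. Above the core of a leaf $Q$, therefore,
$$\delta=\eta\epsilon^r\xi_Q\,G\Big(\frac{x-x_Q}w,\frac{t-\phi(x)}\epsilon\Big),\qquad G(x,y)=\sum_{k=0}^p(-1)^k\binom pk\big(y+(p-2k)b(x)\big)_+^r.$$
The function $G$ is bounded, compactly supported, and nonzero. Thus $\|\delta\|^2$ is nonrandom and of order $\epsilon^{2r+1}$. Choose the largest $J$ with $\|\delta\|\ge2\rho_n$. Then $\epsilon^{2r+1}\asymp\rho_n^2$ and $J=O(\log n)$.

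**Lemma 1.** *Let $\eta$ be small and $n^{-1/2}\le\rho_n\le n^{-c}$ for some $c>0$. Under either prior, $|\delta|\le1/2$ and $\delta+\delta^0_\theta\in\mathcal M$ for all $\theta$. With prior probability tending to one, $\inf_\theta\|\delta+\delta^0_\theta\|\ge\rho_n$.*

It remains to prove (A.1) for the band prior when $\Gamma=\gamma/(2r+1)$.

**Step 4: Crossings cancel.** On the core of a leaf, $\phi-1/2$ equals the sum of the affine functions $\Lambda$ along the path from the root to that leaf. For two independent draws, we may therefore write on that core
$$\phi'-\phi=\epsilon\big(v_{Q,0}+v_Q\cdot(x-x_Q)/w\big).$$
A change of variables gives
$$2n\langle\delta,\delta'\rangle=\nu\sum_{Q\text{ leaf}}\xi_Q\xi_Q'R(v_{Q,0},v_Q),\qquad\nu=2n\eta^2\epsilon^{2r+1}w^q,$$
where $R(v_0,v)=\iint G(x,y)\,G(x,y-v_0-v\cdot x)\,dx\,dy$. Averaging over the signs yields
$$E\exp(2n\langle\delta,\delta'\rangle)\le E\exp\Big(\sum_{Q\text{ leaf}}\tfrac12\nu^2R(v_{Q,0},v_Q)^2\Big). \tag{A.3}$$

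**Lemma 2.** *$R$ is bounded and square integrable on $\mathbb R^l$.*

**Step 5: Near-tangencies.** We bound (A.3) with the following inequality.

**Lemma 3.** *Consider a tree with generations $0,\dots,J$, in which each node other than a leaf has $m$ children. Attach to the nodes independent random vectors $\zeta_Q\in\mathbb R^k$, with densities bounded by $\pi_j$ in generation $j$. Let $y_Q$ be their sum along the path from the root to $Q$, inclusive. For each leaf, let $V_Q:\mathbb R^k\to[0,1]$ satisfy $\int V_Q\le I$. If*
$$\Sigma:=I\sum_{j=0}^Jm^{J-j}\pi_j\le\frac1{8m},$$
*then $E\exp\big(\sum_{Q\text{ leaf}}V_Q(y_Q)\big)\le1+4\Sigma$.*

Identify an affine function on $\mathbb R^q$ with its intercept and gradient, a point of $\mathbb R^l$. The map from $(v_0,v)$ to the function $a(v_0+v\cdot(x-x_0)/\lambda)$ has Jacobian $a^l\lambda^{-q}$, whatever $x_0$ is.

Apply Lemma 3 with $m=2^q$ and $\zeta_Q=\Lambda_Q'-\Lambda_Q$. Let $V_Q$ be the summand in (A.3), regarded as a function of the affine function $y_Q=\phi'-\phi$. By the Jacobian formula and Lemma 2, we may take
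$$\pi_j=\lambda_j^q(2a_j)^{-l},\qquad I=C\nu^2\epsilon^lw^{-q}. \tag{A.4}$$
Since $\epsilon/a_j\le Cc_j^{-1-\tau}2^{-\tau(J-j)}$,
$$\Sigma\le C\nu^2\sum_{j=0}^Jc_j^{-l(1+\tau)}\,2^{(2q-l\tau)(J-j)}.$$
By (2), the sum is:

- $O(1)$ if $\tau>2q/l$;
- $O(2^{(2q-l\tau)J})$ if $\tau<2q/l$;
- $O(J^{6l-3})$ if $\tau=2q/l$.

Now $2^{-J}\asymp w\asymp\epsilon^{1/\tau}$. In the first two cases this gives
$$\Sigma\le C\big(n\epsilon^{2r+1+\gamma}\big)^2\asymp(\rho_n/\tilde\rho_n)^{4+4\Gamma}\to0.$$
In the third case the bound has an extra factor $J^{6l-3}$, which the stronger condition on $\rho_n$ absorbs. Also $\nu\le Cn\epsilon^{2r+1+\gamma}\to0$, so $V_Q\le1$ for large $n$. Lemma 3 now gives (A.1). ∎

### A-2 Proof of Proposition 2

Condition on the first subsample and put $\mu=f\delta_{\hat\theta}$. For any fixed $\psi\in L^2$ and any observation outside that subsample,
$$E[\hat u_i\psi(Z_i)]=\langle\mu,\psi\rangle,\qquad\operatorname{var}(\hat u_i\psi(Z_i))\le M\bar f\|\psi\|^2. \tag{A.5}$$

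Condition on the second subsample as well. Each block has at least $n_1/(2B_S)$ observations. By Chebyshev's inequality, its mean differs from $\langle\mu,\hat\psi_S\rangle$ by more than $d_S$ with probability at most $1/4$. The median can deviate by this much only if at least half the blocks do. Hoeffding's inequality therefore gives, under either hypothesis,
$$P\big(|T_S-\langle\mu,\hat\psi_S\rangle|>d_S\big)\le e^{-B_S/8}\le e^{-W_S-W_0}. \tag{A.6}$$

Every $S$ has $d_S^2\ge64M\bar fW_0/n_1$. By Assumption 3, we can choose $W_0$ so that under the null $\|\mu\|\le\min_Sd_S$ with probability at least $1-\alpha/2$. In that case, rejection requires one of the events in (A.6). Their probabilities sum to at most $e^{-W_0}$, which is below $\alpha/2$ for large $W_0$. ∎

### A-3 Proof of Proposition 3

Let $\Pi_S$ denote orthogonal projection onto $S$.

**Lemma 4.** *For every $C_1$ there is $C_2$ such that the following holds for large $n$. If $\delta\in\mathcal M$, $\|\delta\|\ge C_2\tilde\rho_n$, and $f$ satisfies Assumption 2, then some $S$ in the list satisfies*
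$$n\|\Pi_S(f\delta)\|^2\ge C_1\big(W_S+\sqrt{N_SW_S}\big). \tag{A.7}$$

Condition on the first subsample. Whatever the value of $\hat\theta$, we have $\delta_{\hat\theta}\in\mathcal M$ and $\|\delta_{\hat\theta}\|\ge\kappa\tilde\rho_n/\bar f^{1/2}$. Take $C_1$ large and $\kappa=C_2\bar f^{1/2}$. Let $S$ be the space given by Lemma 4, and put $a=\|\Pi_S\mu\|$. Since $a^2\le\bar f^2M$, (A.7) implies $B_S\le n_1$.

Write $\hat\mu_S=\Pi_S\mu+\zeta$. By (A.5),
$$E\|\zeta\|^2\le M\bar fN_S/n_1,\qquad E\langle\zeta,\Pi_S\mu\rangle^2\le M\bar fa^2/n_1.$$
Use Markov's inequality and $na^2\ge C_1$. With probability at least $1-\beta/2$, both $\|\zeta\|\le C\sqrt{N_S/n}$ and $|\langle\zeta,\Pi_S\mu\rangle|\le a^2/2$. On this event,
$$\langle\mu,\hat\psi_S\rangle\ge\frac{a^2/2}{a+C\sqrt{N_S/n}}\ge c\min\Big\{a,\ a^2\sqrt{n/N_S}\Big\}\ge c\sqrt{C_1W_S/n},$$
where $c$ does not depend on $C_1\ge1$.

Because $d_S^2\le CW_S/n$, the right side exceeds $3d_S$ for large $C_1$. By (A.6), $T_S>2d_S$ then fails with conditional probability at most $e^{-W_0}\le\beta/2$. ∎

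### A-4 Proof of Proposition 4

Assume again that $\rho_n\ge n^{-1/2}$, and use the band prior. The contribution of the root ensures that each $y_Q$ has a density bounded by $\pi_0\le C$. Let $\mathsf C=E(\delta\otimes\delta)$. By Step 4 and (A.4), its Hilbert–Schmidt norm satisfies
$$n^2\|\mathsf C\|_{HS}^2=n^2E\langle\delta,\delta'\rangle^2\le C2^{qJ}I\asymp\big(n\epsilon^{2r+1+l/2}\big)^2\to0.$$
Hence, for every symmetric operator $\mathsf K$ with $\|\mathsf K\|_{HS}\le1$,
$$nE|\langle\delta,\mathsf K\delta\rangle|+nE\|\mathsf K\delta\|^2\le n\operatorname{tr}(|\mathsf K|\mathsf C)+n\operatorname{tr}(\mathsf K^2\mathsf C)\le2n\|\mathsf C\|_{HS}\to0. \tag{A.8}$$
Similarly, $\phi(x)$ has a bounded density whenever $x$ lies in the core of a leaf. Thus $\sup_zE|\delta(z)|\le C\epsilon\to0$.

Given $\delta$, couple the samples as follows. Start from $P_0$. If $e_i$ and $\delta(Z_i)$ have opposite signs, reverse the sign of $e_i$ with probability $\sqrt{\pi/2}\,|\delta(Z_i)|$. This gives a sample from $P_\delta$, with residuals $u_i^\delta$ and statistic $T_n^\delta$. For $\Psi_{ij}=u_i^\delta u_j^\delta-u_iu_j$, conditionally on the instruments,
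$$E\Psi_{ij}=\delta(Z_i)\delta(Z_j),\qquad E\Psi_{ij}^2\le C\big(|\delta(Z_i)|+|\delta(Z_j)|\big).$$

For the first statistic, let $\mathsf K$ have kernel $k_n$. The difference $T_n^\delta-T_n$ has mean $(n-1)\langle\delta,\mathsf K\delta\rangle$. By the variance formula for U-statistics, its variance is at most
$$Cn\|\mathsf K\delta\|^2+C\iint k_n(z,z')^2|\delta(z)|\,dz\,dz'.$$

For the second statistic, the joint density of $(Z_1,Z_{1^*})$ is at most $n$, so its $L^2$ norm is at most $\sqrt n$. After symmetrizing this density, the mean of $T_n^\delta-T_n$ takes the form $n\langle\delta,\mathsf K\delta\rangle$ with $\|\mathsf K\|_{HS}\le1$. Deleting observation $i$ changes $\sum_j\Psi_{jj^*}$ by
$$\Psi_{ii^*}+\sum_{j:\,j^*=i}(\Psi_{ji}-\Psi_{jj^{**}}),$$
where $j^{**}$ is the second nearest neighbor of $j$. Almost surely, each point is the first or second nearest neighbor of at most $C$ others, with $C$ depending only on $l$ (Stone, 1977). The Efron–Stein inequality then gives $\operatorname{var}(T_n^\delta-T_n)\le C\|\delta\|\to0$.

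In both cases, (A.8) and the bound on $E|\delta(z)|$ show that the prior average of $E|T_n^\delta-T_n|$ tends to zero. By Lemma 1, we can select $\delta$ with $P_\delta\in H_1(\rho_n)$ and $E|T_n^\delta-T_n|\to0$. ∎

### A-5 Proof of Proposition 5

Propositions 2 and 3 still give the upper bound $\tilde\rho_n$. Given $\hat\theta$, the average of $\hat u_i^2-1$ over the second subsample has mean $\int\delta_{\hat\theta}^2f$ and variance $O(1/n)$. Rejecting when it exceeds $C/\sqrt n$ gives the upper bound $n^{-1/4}$.

For the lower bound, let $n^{-1/2}\le\rho_n=o(\min(\tilde\rho_n,n^{-1/4}))$. At the two exceptional values of $\tau$, require an additional factor $(\log n)^{-2l}$. Use the prior selected in A-1, now with $Y=g(Z,\theta_0)+\delta(Z)+e$. Assumption 1 holds because $1+(\delta^0_\theta+\delta)^2\le2+2(\delta^0_\theta)^2\le M$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$E_0\mathcal L^2=E\Big(\int e^{\delta\delta'}\Big)^n\le\big[Ee^{2n\langle\delta,\delta'\rangle}\big]^{1/2}\big[Ee^{2n\int\delta^2\delta'^2}\big]^{1/2}.$$
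The first factor is handled by (A.1). For the smooth prior, $n\int\delta^2\delta'^2\le Cn\rho_n^4\to0$.

For the band prior, condition on everything except the variables $U_{Q,0}$ of the first draw. Apply Lemma 3 with $k=1$, $\zeta_Q=a_jU_{Q,0}$, and $\pi_j=1/(2a_j)$. Let $V_Q$ be the contribution of leaf $Q$ to $2n\int\delta^2\delta'^2$, as a function of the vertical shift $y_Q$. Then $V_Q\le C\nu\to0$, and Fubini's theorem gives $\int V_Q\le Cnw^q\epsilon^{4r+2}$. Therefore
$$\Sigma\le Cn\epsilon^{4r+2}\sum_jc_j^{-1-\tau}2^{(\tau-q)j}.$$
This is $O(n\rho_n^4)$ if $\tau<q$, $O(\nu)$ if $\tau>q$, and $O(n\rho_n^4J^{2l+1})$ if $\tau=q$. It tends to zero in each case. Hence $E_0\mathcal L^2\le1+o(1)$, and Lemma 1 completes the proof. ∎

## Supplemental Material: Proofs of Lemmas

### S-1 Proof of Lemma 1

Suppose the $k$th derivatives of a function are bounded by $a\lambda^{-k}$ for $0\le k\le\lceil\tau\rceil$, where $\lambda\le1$. Then the function lies in $\mathcal H^\tau(Ca\lambda^{-\tau})$. This follows by treating increments longer and shorter than $\lambda$ separately.

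The cubes of one generation have disjoint interiors. Generation $j$ therefore contributes at most $Ca_j(c_j\lambda_j)^{-\tau}=C\eta c_j$ to the Hölder norm of $\phi$. Likewise, $h$ has Hölder norm at most $C\eta$. For small $\eta$, every $\phi_k$ lies in $\mathcal H_q^\tau(L)$ and takes values in $[1/4,3/4]$. If $K>p+1$, repeat one of these boundaries.

On each piece, $\delta$ is $\eta$ times a partial sum of the terms $(-1)^k\binom pk(t-\phi_k(x))^r$. For small $\eta$ this lies in $\mathcal H^s_l(L/2)$, because either $r=0$ or $\tau=s$. When $r=1$, (A.2) is also $C\eta$-Lipschitz. The smooth prior lies in $\mathcal H^s_l(C\eta)$. Together with Assumption 4(iii), this proves the first two claims.

Under either prior, $\delta=\sum_Q\xi_Q\delta_Q$ is a sum of $N$ terms with disjoint supports and equal norms. The number $N$ is at least a positive power of $n$. For fixed $\psi$,
$$\sum_Q\langle\delta_Q,\psi\rangle^2\le\|\delta\|^2\|\psi\|^2/N.$$
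Apply Hoeffding's inequality to the signs. Except with probability $2e^{-N/8}$, we have $|\langle\delta,\psi\rangle|\le\|\delta\|\|\psi\|/2$. This implies $\|\delta+\psi\|^2\ge\frac34\|\delta\|^2\ge3\rho_n^2$.

Take a union bound over $\psi=\delta^0_\theta$, with $\theta$ in a $1/n$-net of $\Theta$ having $O(n^{l_\theta})$ points. Passing from the net to all of $\Theta$ changes the norm by $O(1/n)=o(\rho_n)$. ∎

### S-2 Proof of Lemma 2

The Cauchy–Schwarz inequality gives $|R|\le\|G\|^2$. Let $\hat G(x,\omega)$ be the Fourier transform of $G$ in $y$. The $(r+1)$th derivative of $G$ in $y$ is a $p$th difference of point masses, so
$$|\hat G(x,\omega)|=|2\sin(\omega b(x))|^p\,|\omega|^{-r-1}.$$
The Fourier transform of $R$ in $v_0$ is $\int|\hat G(x,\omega)|^2e^{i\omega v\cdot x}dx$. Apply Plancherel's identity in $v_0$, substitute for $\omega v$, and apply it again in $x$. This gives
$$\int R^2=(2\pi)^{q-1}\iint|\hat G(x,\omega)|^4\,|\omega|^{-q}\,dx\,d\omega.$$
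This calculation parallels the admissibility condition for ridgelets (Candès, 1999).

The variable $x$ ranges over a bounded set. The integrand is $O(|\omega|^{-4})$ at infinity and $O(|\omega|^{4(p-r-1)-q})$ at zero. The last exponent exceeds $-1$ because $p>r+(l+2)/4$. ∎

### S-3 Proof of Lemma 3

Define nonnegative functions from the leaves upward. For a leaf, put $D_Q=e^{V_Q}-1\le2V_Q$. For any other node, put
$$D_Q=\prod_{Q'\text{ child of }Q}(1+F_{Q'})-1.$$
In both cases, put $F_Q(y)=E\,D_Q(y+\zeta_Q)$. By independence of the subtrees, the expectation in the lemma equals $1+F_{\text{root}}(0)$. In generation $j$,
$$\int F_Q=\int D_Q,\qquad\sup F_Q\le\pi_j\int D_Q. \tag{S.1}$$

Let $\beta_j=4Im^{J-j}\pi_j$, so that $m\sum_j\beta_j=4m\Sigma\le1/2$. We show by downward induction that, in generation $j$,
$$\int D_Q\le2Im^{J-j}\exp\Big(m\sum_{i>j}\beta_i\Big),\qquad\sup F_Q\le\beta_j.$$
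The first bound implies the second, by (S.1) and $e^{1/2}\le2$. The first bound holds for leaves. If both hold in generation $j+1$, then
$$D_Q\le\exp\Big(\sum_{Q'}F_{Q'}\Big)-1\le e^{m\beta_{j+1}}\sum_{Q'}F_{Q'}.$$
Integrating gives the first bound in generation $j$. Finally, $F_{\text{root}}(0)\le\beta_0\le4\Sigma$. ∎

### S-4 Proof of Lemma 4

Write $\rho=\tilde\rho_n$, so that $n\rho^2=\rho^{-2\Gamma}$. Suppose (A.7) fails for every $S$. We show that $\|\delta\|\le C\rho$, where constants may now depend on $C_1$. We use two facts.

First, members of $\mathcal H^\tau_q(L)$ are uniformly Lipschitz. Hence the cubes of mesh $w$ that meet a set $\{|z_i-\phi(z_{-i})|\le\epsilon\}$ have total volume at most $C(\epsilon+w)$.

Second, if all members of $S$ vanish outside a set $\mathcal E$, and $\delta_{\mathcal E}=\delta1_{\mathcal E}$, then
$$\underline f\,\|\delta_{\mathcal E}\|\le\|\Pi_S(f\delta)\|+\bar f\,\|\delta_{\mathcal E}-\Pi_S\delta_{\mathcal E}\|. \tag{S.2}$$
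To see this, apply the Cauchy–Schwarz inequality to
$$\underline f\|\delta_{\mathcal E}\|^2\le\langle f\delta_{\mathcal E},\delta_{\mathcal E}\rangle=\langle\Pi_S(f\delta),\delta_{\mathcal E}\rangle+\langle f\delta_{\mathcal E},\delta_{\mathcal E}-\Pi_S\delta_{\mathcal E}\rangle.$$

**The case $\tau\le2q/l$.** On a cube that meets no boundary, a Taylor polynomial approximates $\delta$ within $Cw^s$. The other cubes have total volume $O(w)$, and on each of them a constant approximates $\delta$ within $Cw^r$. Thus
$$\|\delta-\Pi_S\delta\|^2\le C(w^{2s}+w^{2r+1})\le C\rho^2.$$
Also $\sqrt{N_S}\le Cw^{-l/2}\le C\rho^{-2\Gamma}$, so the failure of (A.7) gives $\|\Pi_S(f\delta)\|\le C\rho$. Now apply (S.2).

**The case $\tau>2q/l$.** Here $\gamma=q/\tau$, and $\rho^2\asymp2^{-(2r+1)J}$.

*Step 1: Weights and dimensions.* The Kolmogorov–Tikhomirov entropy bound states that $\log|\mathcal N_j|\le C\epsilon_j^{-q/\tau}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). A space of level $j$ therefore has $W_S\le C2^{\gamma j}$.

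By the first fact, $N_S\le C(w_j^{-q}+\epsilon_jw_j^{-l})$. Since $\epsilon_j/\rho^2$ is bounded below, $w_j^{2s}\asymp c_j\rho^2/\epsilon_j$. It follows that
$$W_S+\sqrt{N_SW_S}\le Cc_j^{-l/(4s)}\big[x_1(j)+x_2(j)+x_3(j)\big],$$
where
$$x_1(j)=2^{\gamma j},\qquad x_2(j)=2^{\gamma j/2}(2^j\rho^2)^{-q/(4s)},\qquad x_3(j)=2^{(\gamma-1)j/2}(2^j\rho^2)^{-l/(4s)}.$$

By (1), both $\rho^{-l/(2s)}$ and $2^{\gamma J}$ are $O(n\rho^2)$. Moreover, $rq/s\le\gamma$ and $r<s$ in both classes. The endpoint values thus satisfy
$$x_1(0)\le C2^{-\gamma J}n\rho^2,\qquad x_1(J)\le Cn\rho^2,$$
$$x_2(0)\le C2^{-J/(4s)}n\rho^2,\qquad x_2(J)\asymp2^{(\gamma+rq/s)J/2}\le Cn\rho^2,$$
$$x_3(0)\le n\rho^2,\qquad x_3(J)\asymp2^{-(1-r/s)J/2}x_2(J).$$
Each sequence is geometric, so $x_k(j)=x_k(0)^{1-j/J}x_k(J)^{j/J}$. Hence $x_k(j)\le C2^{-c\min(j,J-j)}n\rho^2$. This decay absorbs any fixed power of $1/c_j$, and so
$$W_S+\sqrt{N_SW_S}\le Cc_j\,n\rho^2. \tag{S.3}$$

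*Step 2: Away from the boundaries.* For each $j$, use the axes of $\delta$ and choose $\tilde\phi_k\in\mathcal N_j$ within $\epsilon_j$ of $\phi_k$. Let $\mathcal E_{j,\sigma}$ be the resulting layer (3). It lies inside $A_\sigma$ and has volume at most $C\epsilon_j$.

On this layer $\delta=F_\sigma$. By Taylor's theorem, the squared approximation error in (S.2) is at most $Cw_j^{2s}\epsilon_j\le Cc_j\rho^2$. The failure of (A.7), together with (S.2) and (S.3), gives
$$\int_{\mathcal E_{j,\sigma}}\delta^2\le Cc_j\rho^2.$$

Let $D(z)=\min_k|z_{i_k}-\phi_k(z_{-i_k})|$, and note that $D\le6\epsilon_0$. A point with $3\epsilon_j\le D(z)\le6\epsilon_j$ belongs to some $\mathcal E_{j,\sigma}$. Put $\mathcal U=\{D<3\epsilon_J\}$. Summing over $j$ and $\sigma$ gives
$$\int_{\mathcal U^c}\delta^2\le C\rho^2.$$

*Step 3: Near the boundaries.* The volume of $\mathcal U$ is at most $6K\epsilon_J$. If $r=0$, then $\int_{\mathcal U}\delta^2\le6KL^2\epsilon_J\le C\rho^2$, and the proof is complete.

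If $r=1$, take a grid of mesh $w\in[12K\epsilon_J,24K\epsilon_J]$. By Fubini's theorem, $\mathcal U$ occupies at most half of any cube $Q$ of this grid. The Lipschitz condition gives $\delta(z)^2\le2\delta(z')^2+Cw^2$ for $z,z'\in Q$. Average over $z'\in Q\setminus\mathcal U$, integrate over $z\in Q\cap\mathcal U$, and sum over $Q$. This yields
$$\int_{\mathcal U}\delta^2\le2\int_{\mathcal U^c}\delta^2+C\epsilon_J^3\le C\rho^2.\qquad∎$$
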